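\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,palatino}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ret}{\mathcal{R}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\Lop}{\mathscr{L}}
\newcommand{\Gop}{\mathscr{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}

\title{A Sharp Threshold for Quantile Approximation of\\ Distributional HJB Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
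Quantile methods in distributional reinforcement learning (RL) store $N$ quantiles of the return at each state and update them by bootstrapping over a time step $h$. In continuous time, one hopes that their fixed points approach the solution of the distributional Hamilton--Jacobi--Bellman (DHJB) equation. The existing error bound, of order $1/(Nh)$, guarantees this only when $N\gg1/h$. We determine what happens in every regime. For smooth elliptic diffusions on a torus with nonconstant reward, quantile fixed points converge to the return distributions as $h\to0$ \emph{if and only if} $N\sqrt h\to\infty$. The condition is also sufficient for degenerate diffusions. If the diffusion is elliptic and the reward is nowhere flat, the Wasserstein error is $(N\sqrt h)^{-1+o(1)}$, from above and below, uniformly in $h$. When $N\sqrt h$ has a finite positive limit, the fixed points converge to the solution of an explicit nonlinear DHJB equation. When $N\sqrt h\to0$, in particular for fixed $N$, they collapse to a point mass whose location solves a mean curvature equation in place of the HJB equation.
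\end{abstract}

\section{Introduction}

Distributional RL \cite{bdm,book} evaluates a policy through the law of its return. A widely used approach represents this law by $N$ quantiles and regresses them onto bootstrapped targets \cite{dabney}. In the tabular setting, quantile temporal-difference learning converges to the fixed points of quantile dynamic programming \cite{rowland}, and the statistical cost of estimating these fixed points is now well understood \cite{cheng1,cheng2,cheng3}. The long-run accuracy of the method is therefore set by the distance from its fixed points to the true return distributions.

Many environments evolve in continuous time, and the time step $h$ is chosen by the designer. Both classical and distributional methods can degrade as $h\to0$ \cite{tallec,gaps}. Wiltzer et al.\ \cite{wiltzer} characterized continuous-time return distributions by a \emph{distributional Hamilton--Jacobi--Bellman (DHJB)} equation, and proposed to approximate its solution with quantiles. Alhosh et al.\ \cite{alhosh} took up the question of whether such approximations converge. Their theorems concern a residual loss evaluated at the \emph{exact} quantiles as $N\to\infty$. A bootstrapping method never sees the exact quantiles: it projects after every step, and its errors accumulate over about $1/h$ steps. The best general bound that we know for the accumulated error is that of Rowland et al.\ \cite{rowland}, which is of order $1/(Nh)$. It leaves open how many quantiles are needed in continuous time, and what is learned when there are too few.

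We answer both questions, with the following contributions:
\begin{enumerate}
\item We prove that quantile fixed points converge to the return distributions whenever $N\sqrt h\to\infty$, at a polynomial rate, for every smooth diffusion on a torus (Theorem~\ref{thm:suff}). The condition is necessary for \emph{every} elliptic diffusion with nonconstant reward (Theorem~\ref{thm:nec}).
\item For elliptic diffusions and nowhere flat rewards, we obtain the exact exponent: the error is $(N\sqrt h)^{-1+o(1)}$ (Theorem~\ref{thm:rate}).
\item For elliptic diffusions, we identify all limits with $N\sqrt h\to\nu<\infty$ (Theorem~\ref{thm:limit}). They solve a nonlinear DHJB equation in which the noise along the gradient of the CDF is damped. At $\nu=0$ the distribution collapses to a point, which in general is not the expected return (Theorem~\ref{thm:collapse}).
\end{enumerate}

Our starting point is that the quantile projection rounds a CDF to the nearest multiple of $1/N$. Quantile dynamic programming thus alternates diffusion with rounding. For $N=1$ this is a form of the threshold dynamics of Merriman, Bence and Osher \cite{mbo}, whose convergence to mean curvature flow is classical \cite{evans,bg}. The closest analogue of our third contribution is due to Jerrard \cite{jerrard}. For phase-field equations with increasingly dense potential wells, he obtained mean curvature flow in a range of scalings and identified the limit at the borderline scaling. We pass to the limit by the method of Barles and Souganidis \cite{bs}, and our use of quartic penalties near vanishing gradients follows \cite{bg,jlm}. The new ingredients are a consistency estimate that is uniform in $N$ (Lemma~\ref{lem:contact}) and a rescaling argument that improves a polynomial rate to the exact one.

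\section{Background}

This section fixes the model and the approximation scheme. The state space is the torus $\X=\R^d/\Z^d$, the discount factor is $\gamma\in(0,1)$, and $\beta=-\log\gamma$. Under a fixed policy $\pi$, the return distribution $\eta^\pi(x)$ is the law of
\[
G(x)=\int_0^\infty\gamma^tr(X_t)\,\mathrm dt,\qquad X_0=x,\qquad \mathrm dX_t=\mu(X_t)\,\mathrm dt+\sigma(X_t)\,\mathrm dB_t,
\]
where $B$ is a Brownian motion of any finite dimension. Returns lie in $\Ret=[V_{\min},V_{\max}]=[\min r/\beta,\max r/\beta]$. We write $F(x,\cdot)$ for the CDF of $\eta^\pi(x)$. The first assumption below is always in force. The other two are used only where stated.

\begin{assumption}\label{a:smooth}
The functions $\mu$, $\sigma$ and $r$ are $C^\infty$.
\end{assumption}
\begin{assumption}\label{a:ell}
The matrix $\sigma(x)\sigma(x)^\top$ is positive definite at every $x$.
\end{assumption}
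\begin{assumption}\label{a:flat}
At every $x$, some partial derivative of $r$ of positive order is nonzero.
\end{assumption}

Assumption~\ref{a:flat} holds for all Morse rewards and all nonconstant analytic rewards.

Following \cite{wiltzer}, we append to the state the return still needed to reach a target $z$:
\[
Y_t=(X_t,Z_t),\qquad Z_t=\gamma^{-t}\Big(z-\int_0^t\gamma^sr(X_s)\,\mathrm ds\Big).
\]
This diffusion has semigroup $T_tf(y)=\E_yf(Y_t)$ and generator
\[
\Lop=\Lop_x+b\,\partial_z,\qquad \Lop_xf=\langle\nabla_xf,\mu\rangle+\tfrac12\Tr(\sigma^\top\nabla_x^2f\,\sigma),\qquad b(x,z)=\beta z-r(x).
\]
The Markov property gives the distributional Bellman equation $T_hF=F$. Its infinitesimal form, $\Lop F=0$, is the DHJB equation.

\begin{definition}[Quantile Fixed Point, \cite{dabney,rowland}]
Let $N\ge1$, $h\in(0,1]$ and $\tau_i=\frac{2i-1}{2N}$. A Borel map $\theta:\X\to\Ret^N$ is an \emph{$(N,h)$ quantile fixed point} if, for all $x$ and $i$,
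\[
\Prob_x(\Gamma<\theta_i(x))\le\tau_i\le\Prob_x(\Gamma\le\theta_i(x)),\qquad \Gamma=\int_0^h\gamma^tr(X_t)\,\mathrm dt+\gamma^h\theta_J(X_h),
\]
where $J$ is independent of $X$ and uniform on $\{1,\dots,N\}$.
\end{definition}

Such a map exists, because taking the smallest $\tau_i$-quantile of $\Gamma$ is a $\gamma^h$-contraction in the supremum norm. Our results hold for every fixed point. They include $n$-step bootstrapping with native step $h_0$, for which $h=nh_0$.

Let $\eta_\theta(x)$ be the measure with mass $1/N$ at each $\theta_i(x)$, and let $F_\theta(x,\cdot)$ be its CDF. We study the error
\[
\err(\theta)=\sup_xW_1(\eta_\theta(x),\eta^\pi(x))=\sup_x\int|F_\theta(x,z)-F(x,z)|\,\mathrm dz .
\]

The effect of rounding will be expressed through the variance of a discrete Gaussian on $\lambda^{-1}\Z$:
\begin{equation}\label{eq:a}
a(\lambda)=\frac{\sum_{k\in\Z}(k/\lambda)^2e^{-k^2/2\lambda^2}}{\sum_{k\in\Z}e^{-k^2/2\lambda^2}}\quad(\lambda>0),\qquad a(0)=0 .
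\end{equation}
Poisson summation gives $\sum_ke^{-k^2/2\lambda^2}=\sqrt{2\pi}\,\lambda\sum_ke^{-2\pi^2\lambda^2k^2}$. Taking logarithmic derivatives, we find $a(\lambda)+a(1/(2\pi\lambda))=1$. Also $a(\lambda)\sim2\lambda^{-2}e^{-1/2\lambda^2}$ as $\lambda\to0$. Hence $0<a<1$ on $(0,\infty)$, and
\[
a(\lambda)\le C\lambda,\qquad 1-a(\lambda)\le C_j\lambda^{-j}\quad\text{for every }j.
\]
Differentiating the series shows that $\sqrt a$ is a Lipschitz function of $\log\lambda$.

For any diffusion, $D_i$ denotes differentiation along the $i$th column of its noise matrix. We put
\[
D\varphi=(D_i\varphi)_i,\qquad H\varphi=\tfrac12(D_iD_j\varphi+D_jD_i\varphi)_{i,j}.
\]
For $Y$ we have $D\varphi=\sigma^\top\nabla_x\varphi$. Positive constants $c,C,C_j$ may change from line to line and never depend on $N$, $h$ or $\theta$.

\section{Quantile Projection as Rounding}

In this section we reduce the fixed point property to an inequality for lattice-valued functions. Lemma~\ref{lem:contact} then describes what that inequality implies where such a function is touched by a smooth one.

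\begin{lemma}[Rounding]\label{lem:round}
Every $(N,h)$ quantile fixed point satisfies $|T_hF_\theta-F_\theta|\le\frac1{2N}$.
\end{lemma}
\begin{proof}
The CDF of $\Gamma$ is $T_hF_\theta(x,\cdot)$. Let $F_\theta(x,z)=k/N$. If $k\ge1$, then $\theta_i(x)\le z$ for some $i\ge k$, so $T_hF_\theta(x,z)\ge\tau_k$. If $k<N$, then $\theta_i(x)>z$ for some $i\le k+1$, so $T_hF_\theta(x,z)\le\tau_{k+1}$. The remaining inequalities follow from $0\le T_hF_\theta\le1$.
\end{proof}

The difference $T_hF_\theta-F_\theta$ vanishes for $z\notin\Ret$, and $T_h$ contracts the norm $\sup_x\int|\cdot|\,\mathrm dz$ by $\gamma^h$. This recovers the bound of \cite{rowland} in our setting:
\begin{equation}\label{eq:classical}
\err(\theta)\le\frac{V_{\max}-V_{\min}}{2N(1-\gamma^h)}\le\frac C{Nh}.
\end{equation}

We will also need rescaled and extended versions of $Y$. The next definition therefore refers to any diffusion with smooth Lipschitz coefficients, with semigroup $T_t$ and generator $\Gop$.

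\begin{definition}[Contact]\label{def:contact}
Let $\delta>0$. A \emph{$(\delta,h)$-subsolution} is a bounded upper semicontinuous function $u$ with values in $\delta\Z$ such that $T_hu\ge u-\delta/2$.

Let $\mathcal B$ be a ball of fixed radius centered at $y$. A pair $(u,\varphi)$ is a \emph{contact at $y$} if $u$ is a $(\delta,h)$-subsolution with $|u|\le h^{-Q}$ for a fixed $Q$, the derivatives of $\varphi\in C^3(\mathcal B)$ of orders one to three are bounded by a fixed constant, and $y$ maximizes $u-\varphi$ on the ball of radius $h^{1/3}$ about $y$.
\end{definition}

In statements about contacts, the constants and the meaning of ``small $h$'' depend only on these fixed quantities and on bounds for the coefficients and their derivatives on $\mathcal B$. They do not depend on $\delta$. Note that if $u$ is a $(\delta,h)$-subsolution and $K>0$, then $u/K$ is a $(\delta/K,h)$-subsolution.

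The operator $T_h$ preserves upper semicontinuity of bounded functions. By Lemma~\ref{lem:round}, the upper semicontinuous envelopes $F_\theta^*$ and $(-F_\theta)^*$ are therefore $(1/N,h)$-subsolutions.

\begin{lemma}[Contact Inequalities]\label{lem:contact}
Let $(u,\varphi)$ be a contact at $y$, with $h$ small. Put $p=D\varphi(y)$, $H=H\varphi(y)$, $\lambda=|p|\sqrt h/\delta$, and $n=p/|p|$ when $p\neq0$.
\begin{enumerate}
\item[(a)] If $|p|\ge h^{1/4}$, then $\Gop\varphi(y)-\frac12(1-a(\lambda))\langle n,Hn\rangle\ge-h^{1/8}$.
\item[(b)] In all cases, $\Gop\varphi(y)\ge-h^{-1/30}\|H\|-h^{1/8}$.
\item[(c)] Suppose $\Gop\varphi\le-\Lambda<0$ on $\mathcal B$. Then $\Lambda\le\delta/h+C_jh^j$ for every $j$. If also $|p|\ge h^{1/4}$ and $\varphi$ is smooth with $\|\nabla^i\varphi\|_\infty\le C_ih^{-i/8}$ for all $i\ge4$, then for every $j$
\[
\Lambda\le C_j\frac\delta h(\lambda^{-j}+h^j)+C_jh^j .
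\]
\end{enumerate}
\end{lemma}

\begin{proof}
Call an event \emph{negligible} if its probability is $O(h^j)$ for every $j$. Write $\mathsf{neg}$ for a quantity that is $O((1+\delta)h^j)$ for every $j$. Let
\[
S(v)=\delta\lfloor v/\delta\rfloor+\delta/2 .
\]
This function is nondecreasing, is odd outside $\delta\Z$, and satisfies $|S(v)-v|\le\delta/2$.

Let $\tau$ be the exit time from the ball of radius $h^{1/3}$ about $y$, and let $\Delta=\varphi(Y_{h\wedge\tau})-\varphi(y)$. The event $\{\tau\le h\}$ is negligible. Outside it, $u(Y_h)-u(y)$ is a multiple of $\delta$ that is at most $\Delta$, so it is at most $S(\Delta)-\delta/2$. The subsolution inequality gives
\begin{equation}\label{eq:basic}
\E S(\Delta)\ge\mathsf{neg}.
\end{equation}
Put $W_s=B_{hs}/\sqrt h$. Two applications of It\^o's formula give
\begin{equation}\label{eq:taylor}
\Delta=\sqrt h\langle p,W_1\rangle+h\,\Gop\varphi(y)+h\sum_{i,j}D_jD_i\varphi(y)\int_0^1W^j\,\mathrm dW^i+\mathrm{Rem},
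\end{equation}
where $\mathrm{Rem}=O(h^{3/2})$ in every $L^q$, $q<\infty$. Thus $\mathrm{Rem}\le h^{5/4}$ outside a negligible event. Set $L=\Gop\varphi(y)+h^{1/4}$ and $\ell=h^{-1/100}$.

\emph{Proof of (a).} Rotate the Brownian coordinates so that $n=e_1$, and let $\xi=W_1^1$. The bridge $W^1_s-s\xi$ and the other coordinates of $W$ are independent of $\xi$. We have $\int W^1\mathrm dW^1=(\xi^2-1)/2$ and, for $j\ne1$,
\[
\int W^1\mathrm dW^j=\xi\int s\,\mathrm dW^j_s+\int(W^1_s-s\xi)\,\mathrm dW^j_s,\qquad \int W^j\mathrm dW^1=\xi W^j_1-\int W^1\mathrm dW^j .
\]
So, outside a negligible event, $\Delta\le\Delta_0:=\sqrt h|p|\,(\xi+tq(\xi))$, where $t=\sqrt h/|p|\le h^{1/4}$ and
\[
q(w)=L+\tfrac12\langle n,Hn\rangle(w^2-1)+\alpha_0+\alpha_1w .
\]
The pair $(\alpha_0,\alpha_1)$ is centered, independent of $\xi$, and has bounded moments of all orders. With $w_k=k/\lambda$,
\begin{equation}\label{eq:levels}
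S(\Delta_0)-S(\sqrt h|p|\xi)=\delta\sum_{k\in\Z}\big(\one\{\xi+tq(\xi)\ge w_k\}-\one\{\xi\ge w_k\}\big).
\end{equation}

Outside a negligible event, $|\xi|,|\alpha_0|,|\alpha_1|\le\ell$. Then $|q|\le C\ell^2$ and $|q'|\le C\ell$ on $[-2\ell,2\ell]$, and only the terms with $|w_k|\le2\ell$ contribute. For these terms, $\xi+tq(\xi)\ge w_k$ implies $\xi\ge w_k-tq_k$, where $q_k=q(w_k)+C_1t\ell^3$ and $C_1$ is large. Indeed, a failure of the implication would give $|\xi-w_k|\le Ct\ell^2$, hence $q(\xi)\le q_k$, and so the implication would hold after all. Therefore \eqref{eq:levels} is at most
\[
\delta\sum_{|w_k|\le2\ell}\big(\one\{\xi\ge w_k-tq_k\}-\one\{\xi\ge w_k\}\big).
\]
This expression is always bounded in modulus by $\delta(4\ell\lambda+1)\le1+\delta$, so negligible events change its mean by $\mathsf{neg}$.

Let $\mathsf g$ be the standard Gaussian density. Given $\alpha_0,\alpha_1\in[-\ell,\ell]$, the $k$th summand has mean $t\,\mathsf g(w_k)(q(w_k)+O(t\ell^5))$. Average over $(\alpha_0,\alpha_1)$, and use \eqref{eq:basic} and $\E S(\sqrt h|p|\xi)=0$. We obtain
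\[
\delta t\sum_{k\in\Z}\mathsf g(w_k)\Big(L+\tfrac12\langle n,Hn\rangle(w_k^2-1)+Ct\ell^5\Big)\ge\mathsf{neg}.
\]
Here we restored the terms with $|w_k|>2\ell$. They total at most $Ce^{-\ell^2/2}\delta t(1+\lambda)$ in modulus, which is $\mathsf{neg}$ because $\delta t\lambda=h$. Finally, $\delta t\sum_k\mathsf g(w_k)\ge c\,\delta t(1+\lambda)\ge c(1+\delta)h$. Dividing by this sum and using $t\ell^5\le h^{1/5}$ proves (a).

\emph{Proof of (b).} Write $D_jD_i\varphi(y)=H_{ij}+M_{ij}$ with $M$ antisymmetric. The matrix $H$ contributes $\frac h2(\langle W_1,HW_1\rangle-\Tr H)$ to \eqref{eq:taylor}, which is at most $Ch\ell^2\|H\|$ outside a negligible event. If (b) fails, then outside a negligible event
\[
\Delta\le\Upsilon-h^2,\qquad \Upsilon=\sqrt h\langle p,W_1\rangle+h\sum_{i,j}M_{ij}\int_0^1W^j\,\mathrm dW^i .
\]
The time reversal $W_s\mapsto W_{1-s}-W_1$ negates both $W_1$ and the L\'evy areas, so $\Upsilon$ has a symmetric law.

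We claim that $\Prob(|\Upsilon|<h^2)\ge ch^4$. After a rotation, $M$ only couples odd coordinates of $W$ to even ones. Given the odd coordinates, $\Upsilon$ is then a possibly degenerate Gaussian. Its conditional variance is at most $1$ outside a negligible event, and its conditional mean is a centered Gaussian of variance at most $1$. A centered Gaussian of variance at most $1$ lies in $(-h^2/2,h^2/2)$ with probability at least $ch^2$. Using this twice proves the claim.

For every $v$ we have $S(v-h^2)+S(-v-h^2)\le0$. If $|v|<h^2$, this sum is at most $-\delta$ and at most $\delta-2h^2$, hence at most $-\max(\delta,h^2)$. By symmetry, $\E S(\Upsilon-h^2)\le-c(1+\delta)h^6$. This contradicts \eqref{eq:basic}.

\emph{Proof of (c).} Write $S(v)=v+\delta\,\mathsf s(v/\delta)$, where $\mathsf s(v)=\lfloor v\rfloor+\frac12-v$. Dynkin's formula gives $\E\Delta\le-\frac34\Lambda h$, so \eqref{eq:basic} yields
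\[
\tfrac34\Lambda h\le\delta\,|\E\,\mathsf s(\Delta/\delta)|+\mathsf{neg}.
\]
Since $|\mathsf s|\le\frac12$, the first claim follows.

For the second, cut off $\varphi-\varphi(y)$ and the coefficients outside the ball of half the radius of $\mathcal B$. Let $\Xi=(\varphi(Y_h)-\varphi(y))/(\sqrt h|p|)$, so that $\Delta/\delta=\lambda\Xi$ outside a negligible event. Let $\partial$ be the Malliavin derivative along the unit Cameron--Martin path $s\mapsto sn/\sqrt h$ on $[0,h]$. It satisfies $\E[\partial\Theta]=\E[\langle n,W_1\rangle\Theta]$ for smooth functionals $\Theta$. The standard estimates for smooth SDEs \cite[Section 2.2]{nualart} give, in every $L^q$,
\[
\partial Y_h=\sqrt h\,\sigma(y)n+O(h),\qquad\partial^iY_h=O(h^{i/2}),
\]
where $\sigma$ is the noise matrix. Hence $\partial\Xi=1+O(h^{1/4})$, and $\partial^i\Xi=O(h^{3i/8-3/4})=O(1)$ for $i\ge2$.

Let $\chi$ be a smooth cutoff supported in $[\frac12,2]$ and equal to $1$ near $1$. The event $\{\chi(\partial\Xi)\ne1\}$ is negligible. Integrating by parts $j$ times gives $|\E[\chi(\partial\Xi)e^{\mathrm i\omega\Xi}]|\le C_j|\omega|^{-j}$. In particular, $\Xi$ has a density under $\chi(\partial\Xi)\,\mathrm d\Prob$. The series $\mathsf s(v)=\sum_{k\ge1}\sin(2\pi kv)/(\pi k)$ converges boundedly almost everywhere. Summing it gives $|\E\,\mathsf s(\lambda\Xi)|\le C_j(\lambda^{-j}+h^j)$, as required.
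\end{proof}

\section{Convergence Above the Threshold}

This section proves convergence when $N\sqrt h\to\infty$, without ellipticity and without any regularity of $F$. By Lemma~\ref{lem:contact}(a), rounding has little effect where the gradient is much larger than $\delta/\sqrt h$. We first remove the restriction on the gradient.

\begin{proposition}[Approximate Maximum Principle]\label{prop:max}
Let $(u,\varphi)$ be a contact at $y$, and suppose that $y$ maximizes $u-\varphi$ on all of $\mathcal B$. Then
\[
\Gop\varphi(y)\ge-C\big(\delta/\sqrt h+h\big)^{1/80}.
\]
\end{proposition}
\begin{proof}
Put $\rho=(\delta/\sqrt h+h)^{1/80}$. Since $\Gop\varphi$ is bounded, we may assume that $\rho$ is small. Let $\varphi_1=\varphi+\rho|\cdot-y|^2$, and let $e^{\xi\cdot D}$ be the time-one flow of the vector field $\sum_i\xi_iD_i$. Define
\[
\Phi(y',\xi)=\varphi_1(e^{\xi\cdot D}y'),\qquad\Psi=\Phi+\rho^{-9}|\xi|^4 .
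\]
Let $(y_1,\xi_1)$ maximize $u(y')-\Psi(y',\xi)$ on a small fixed closed neighborhood of $(y,0)$. Comparison with $(y,0)$ gives $\rho|y_1-y|^2+\rho^{-9}|\xi_1|^4\le C|\xi_1|$. Hence $|\xi_1|\le C\rho^3$ and $|y_1-y|\le C\rho$.

Set $\chi=\Phi(\cdot,\xi_1)$. Then $(u,\chi)$ is a contact at $y_1$ and $\Gop\chi(y_1)=\Gop\varphi(y)+O(\rho)$. It suffices to show that $\Gop\chi(y_1)\ge-C\rho$. Write $p=D\chi(y_1)$ and $H=H\chi(y_1)$.

By the group property of the flow, $\langle\xi,\nabla_\xi\Phi\rangle=\langle\xi,D\Phi\rangle$. Since $\xi_1$ is an interior minimizer of $\Psi(y_1,\cdot)$, we get $\langle\xi_1,p\rangle=-4\rho^{-9}|\xi_1|^4$. Therefore
\[
e:=|\xi_1|+\rho^{-9}|\xi_1|^2\le\rho^3|p|^{1/3}+\rho^{-3}|p|^{2/3}.
\]
At $\xi=0$ we have $\nabla_\xi\Phi=D\varphi_1$ and $\nabla_\xi^2\Phi=H\varphi_1$. So the second-order condition at $\xi_1$ gives $H\succeq-Ce\,I$. We distinguish three cases.

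If $|p|\ge\rho^6$, then $|p|\ge h^{1/4}$ and $\lambda\ge1/\rho$. Thus $1-a(\lambda)\le C\rho$, and Lemma~\ref{lem:contact}(a) gives the claim.

If $h^{1/4}\le|p|<\rho^6$, then $H\succeq-C\rho I$, and Lemma~\ref{lem:contact}(a) gives the claim again.

If $|p|<h^{1/4}$, then $e\le2h^{1/12}$. Consider the extended diffusion $(Y_t,\xi-B_t)$. Its noise fields are $D_i-\partial_{\xi_i}$, its generator is $\widehat\Gop=\Gop-\sum_iD_i\partial_{\xi_i}+\frac12\sum_i\partial_{\xi_i}^2$, and $u$ is a subsolution for it. The formulas for $\nabla_\xi\Phi$ and $\nabla^2_\xi\Phi$ show that, at $\xi=0$,
\[
(D_j-\partial_{\xi_j})(D_i-\partial_{\xi_i})\Phi=\tfrac12(D_jD_i-D_iD_j)\varphi_1,\qquad \widehat\Gop\Phi=\Gop\varphi_1-\tfrac12\Tr H\varphi_1 .
\]
The first matrix is antisymmetric. Hence, at $(y_1,\xi_1)$, the symmetrized matrix of $\Psi$ for the extended diffusion is $O(e)$, and $\widehat\Gop\Psi=\Gop\chi(y_1)-\frac12\Tr H+O(e)$. Lemma~\ref{lem:contact}(b), applied to the contact $(\rho^9u,\rho^9\Psi)$, gives
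\[
\Gop\chi(y_1)\ge\tfrac12\Tr H-Ch^{-1/30}e-\rho^{-9}h^{1/8}\ge-C\rho .\qedhere
\]
\end{proof}

From now on, $\theta$ is an $(N,h)$ quantile fixed point, and we write
\[
u=F_\theta^*,\qquad\eps=\frac1{N\sqrt h}.
\]
The map $(-\theta_{N+1-i})_i$ is a quantile fixed point for the reward $-r$. We use this \emph{reflection} to turn upper bounds on $F_\theta$ into lower bounds.

\begin{theorem}[Convergence of Quantile Fixed Points]\label{thm:suff}
There are $C,\alpha>0$, depending only on $\mu,\sigma,r,\gamma$, such that every $(N,h)$ quantile fixed point satisfies
\[
\err(\theta)\le C(N\sqrt h)^{-\alpha}.
\]
\end{theorem}
\begin{proof}
If $\eps\le h$, then \eqref{eq:classical} gives $\err(\theta)\le C\sqrt\eps$. Since the error is bounded, we may assume that $h<\eps$ and that $\eps$ is small.

For small $\zeta>0$, choose $T=O(\log(1/\zeta))$ with $\gamma^T\|r\|_\infty\le\beta\zeta/2$. The truncated return $G_T=\int_0^T\gamma^tr(X_t)\,\mathrm dt$ satisfies $|G-G_T|\le\zeta/2$. Fix a smooth nonincreasing $\chi_0$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Define
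\[
\chi(v)=\chi_0(v/\zeta)e^{-\zeta v},\qquad\varphi(x,z)=1-\E_x\,\chi(z-G_T).
\]
Moments of the derivatives of the stochastic flow grow at most exponentially in time. So $\varphi$ is smooth, with $C^3$ norm at most $K=\zeta^{-C_1}$ on the slab $\X\times[V_{\min}-1,V_{\max}+1]$.

The Markov property gives $T_t\varphi(x,z)=1-\E_x\chi(e^{\beta t}(z-G_{T+t}))$. Differentiating at $t=0$,
\begin{equation}\label{eq:Lphi}
\Lop\varphi=-\E_x\big[\chi'(z-G_T)\big(\beta(z-G_T)-\gamma^Tr(X_T)\big)\big]\le-\tfrac12\beta\zeta^2(1-\varphi).
\end{equation}
The inequality uses $-\chi'\ge\zeta\chi\ge0$ and the fact that $\chi'$ is supported in $(-\infty,-\zeta]$.

Let $M$ be the maximum of $u-\varphi$ on the slab. For $z\notin\Ret$ we have $u-\varphi\le C\zeta$. If $M$ exceeds this, it is attained at a point with $z\in\Ret$, where $1-\varphi\ge M$. Proposition~\ref{prop:max} for $(u/K,\varphi/K)$ and \eqref{eq:Lphi} then give $\zeta^2M\le CK\eps^{1/80}$. Choose $\zeta=\eps^\alpha$ with $\alpha=1/(80(C_1+3))$. In both cases $M\le C\zeta$, and so
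\[
F_\theta(x,z)\le\varphi(x,z)+C\zeta\le F(x,z+3\zeta)+C\zeta .
\]
By reflection, $F_\theta(x,z)\ge F(x,z-4\zeta)-C\zeta$. Integrating over $\Ret$ gives $\err(\theta)\le C\zeta$.
\end{proof}

\section{Necessity of the Threshold}

We now show that, under ellipticity, no problem with nonconstant reward can be solved with $N=O(h^{-1/2})$ as $h\to0$. The reason is that the scheme erases tails whose probability is much smaller than $\eps$.

Let Assumption~\ref{a:ell} hold, and fix $x_0$ with $r(x_0)>\min r$. Let $\omega$ be a smooth function on $\X$ that equals $|x-x_0|^4$ near $x_0$ and is positive elsewhere. Define
\[
w(x,z)=z-V_{\min}+\omega(x),\qquad\Omega_t=\{z\ge V_{\min},\ w\le t\},\qquad M(t)=\sup_{w\le t}F .
\]
As $t\downarrow0$, the set $\Omega_t$ shrinks to $(x_0,V_{\min})$, where $\Lop w<0$ and $Hw=0$. Hence there are $t_0\in(0,1)$ and $c_0>0$ such that
\begin{equation}\label{eq:w}
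\Lop w+\|Hw\|\le-c_0,\qquad\|Hw\|\le C|Dw|^{2/3}\qquad\text{on }\Omega_{t_0}.
\end{equation}
Moreover,
\begin{equation}\label{eq:M}
0<M(t)\le C_jt^j\qquad\text{for all }t>0\text{ and }j\ge1.
\end{equation}
Positivity follows from the support theorem \cite{sv}: with positive probability, $X$ moves quickly from $x_0$ to a minimizer of $r$ and stays near it for a long time. For the upper bound, a path that starts near $x_0$ and has $G\le V_{\min}+t$, with $t$ small, must leave a fixed neighborhood of $x_0$ by time $Ct$.

\begin{lemma}[Loss of Tails]\label{lem:tail}
There is $c_1>0$ with the following property. Fix $Q$ and let $h$ be small. Suppose that $\zeta\ge h^{1/80}$, $\zeta<t\le t_0-2\zeta$ and $h^Q\le m\le c_1\zeta^4\eps$. Then
\[
M(t+3\zeta)+\frac{2\err(\theta)}\zeta\le m\quad\Longrightarrow\quad M(t-\zeta)\le2h^{1/20}m+\frac{\err(\theta)}\zeta .
\]
\end{lemma}
\begin{proof}
By monotonicity of CDFs, $F_\theta(x,z)\le F(x,z+v)+\err(\theta)/v$ for $v>0$, and the same holds with $F$ and $F_\theta$ exchanged. Taking $v=\zeta/2$, the hypothesis gives $F_\theta\le m$ on a neighborhood of $\Omega_{t+2\zeta}$. So $u\le m$ on $\Omega_{t+2\zeta}$. By the exchanged inequality with $v=\zeta$, it suffices to prove that $u\le2h^{1/20}m$ on $\Omega_t$.

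Let $\tilde u=\zeta^4u/m$ and $\varphi=g(w)$, where
\[
g(v)=(v-t)_+^4+h^{1/20}\zeta^4(v+1).
\]
It is enough to show that $\tilde u\le\varphi$ on the compact set $\{-1\le w\le t+2\zeta\}$. This holds at its points outside $\Omega_{t+\zeta}$: either $z<V_{\min}$ and $\tilde u=0$, or $\tilde u\le\zeta^4\le\varphi$. If it fails somewhere, then $\tilde u-\varphi$ is maximal at some $y\in\Omega_{t+\zeta}$, and $(\tilde u,\varphi)$ is a contact at $y$. There $h^{1/10}\le g'\le C$, $0\le g''\le C$, and
\[
p=g'Dw,\qquad H\varphi=g'Hw+g''Dw\,Dw^\top,\qquad\Lop\varphi=g'\Lop w+\tfrac12g''|Dw|^2 .
\]

Suppose $|p|\ge h^{1/4}$. We have $\lambda=|p|m/(\zeta^4\eps)\le Cc_1g'$. By \eqref{eq:w}, the left side of Lemma~\ref{lem:contact}(a) is at most
\[
-c_0g'+\tfrac12a(\lambda)g''|Dw|^2\le-(c_0-Cc_1)g'\le-\tfrac12c_0h^{1/10}
\]
when $c_1$ is small. This contradicts that lemma.

Suppose $|p|<h^{1/4}$. Then $|Dw|\le h^{3/20}$, and \eqref{eq:w} gives $\|H\varphi\|\le Ch^{1/6}$ and $\Lop\varphi\le-\frac12c_0h^{1/10}$. This contradicts Lemma~\ref{lem:contact}(b).
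\end{proof}

\begin{theorem}[Sharp Threshold]\label{thm:nec}
Let Assumption~\ref{a:ell} hold and let $r$ be nonconstant. Let $\theta^n$ be $(N_n,h_n)$ quantile fixed points with $h_n\to0$. Then
\[
\err(\theta^n)\to0\quad\Longleftrightarrow\quad N_n\sqrt{h_n}\to\infty .
\]
\end{theorem}
\begin{proof}
Sufficiency is Theorem~\ref{thm:suff}. Suppose that $\err(\theta^n)\to0$ while $1/(N_n\sqrt{h_n})\ge\eps_0>0$ along a subsequence. By \eqref{eq:M}, we can fix $\zeta\le t_0/4$ with $M(5\zeta)<m:=c_1\zeta^4\eps_0$. Lemma~\ref{lem:tail} applies with $t=2\zeta$ for large $n$ in the subsequence. In the limit it gives $M(\zeta)=0$, contradicting \eqref{eq:M}.
\end{proof}

\section{The Exact Rate of Convergence}

In this section we find the exponent of the error. We need a smooth $F$, which follows from our assumptions on the model.

\begin{lemma}[Smoothness of the Return CDF]\label{lem:smooth}
Under Assumptions~\ref{a:ell} and~\ref{a:flat}, $F\in C^\infty(\X\times\R)$ and $\Lop F=0$.
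\end{lemma}
\begin{proof}
As $\zeta\to0$, the functions $\varphi$ in the proof of Theorem~\ref{thm:suff} converge to $F$ in $L^1_{\mathrm{loc}}$, and the identity in \eqref{eq:Lphi} gives $\Lop\varphi=O(\zeta)$ in $L^1_{\mathrm{loc}}$. So $\Lop F=0$ in the distributional sense.

Write $\Lop=\frac12\sum_iD_i^2+D_0$. The fields $D_i$, $i\ge1$, span the $x$-directions. The $z$-component of $[D_{i_1},[\cdots,[D_{i_j},D_0]]]$ is $-D_{i_1}\cdots D_{i_j}r$, and at each point one of these is nonzero. H\"ormander's theorem \cite{hormander} states that such an operator is hypoelliptic when its vector fields and their iterated brackets span every tangent space. So $F$ agrees almost everywhere with a smooth function. The two agree everywhere because $\eta^\pi(x)$ is weakly continuous in $x$ and CDFs are right-continuous.
\end{proof}

\begin{theorem}[Exact Exponent]\label{thm:rate}
Let Assumptions~\ref{a:ell} and~\ref{a:flat} hold. For every $s>0$ there is $C$ such that, for all $h\in(0,1]$ and $N\ge Ch^{-1/2}$, every $(N,h)$ quantile fixed point satisfies
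\[
C^{-1}(N\sqrt h)^{-1-s}\le\err(\theta)\le C(N\sqrt h)^{-1+s}.
\]
\end{theorem}

In both parts of the proof, $s\in(0,\frac12)$ is fixed, constants may depend on $s$, and $\eps$ is small.

\begin{proof}[Proof of the lower bound]
Suppose first that $h>\eps^{16s}$. The density of $G(x)$ is bounded, so $G(x)$ lies at mean distance at least $c/N$ from any set of $N$ points. Hence $\err(\theta)\ge c/N\ge c\eps^{1+8s}$.

Now let $h\le\eps^{16s}$. Put $\zeta=\eps^{s/5}\ge h^{1/80}$ and $m=c_1\zeta^4\eps\ge\eps^2\ge h^{1/(8s)}$. The function $M$ is continuous, so by \eqref{eq:M} there is $t\in(\zeta,t_0-3\zeta)$ with $M(t+3\zeta)=m/2$.

The Landau--Kolmogorov inequality $\|f'\|_\infty\le C_j\|f\|_\infty^{1-1/j}\|f^{(j)}\|_\infty^{1/j}$ holds on half-lines. Applying it to $F(x,\cdot)$ on $(-\infty,z]$ gives $\partial_zF\le C_jF^{1-1/j}$. For $j>10/s$ we obtain
\[
M(t-\zeta)\ge m/2-C_j\zeta m^{1-1/j}\ge m/4 .
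\]
By Lemma~\ref{lem:tail}, either $2\err(\theta)/\zeta>m/2$ or $\err(\theta)/\zeta\ge m/8$. Thus $\err(\theta)\ge m\zeta/8=c\eps^{1+s}$. As $s$ is arbitrary, the lower bound follows.
\end{proof}

For the upper bound, suppose that a strict supersolution close to $F$ touches $u$. The contact must occur where $\nabla_xF$ is small. We bend the test function across a nearby level set of a derivative of $F$. This reproduces the same situation at a smaller scale, with almost no loss of strictness. Repeating the step leads to a contradiction.

\begin{proof}[Proof of the upper bound]
Set $\Lambda_0=\eps^{1-s}$ and $\kappa=s/1000$, and fix an integer $k\ge1/\kappa$. If $h>\eps^{2s}$, then \eqref{eq:classical} gives the result. So assume $h\le\eps^{2s}$. By reflection, it suffices to prove that $u-F\le C\Lambda_0$.

\emph{Step 1: cells.} Let $y=(x,z)$ lie in the slab $\X\times[V_{\min}-1,V_{\max}+1]$, and let $0<\rho\le\eps^\kappa$. Put
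\[
[f]=\sum_{|\alpha|\le k}\rho^{|\alpha|}|\partial_x^\alpha f(y)|,\qquad\ell=\rho^2([b]+\rho^k).
\]
The \emph{cell} $(y,\rho)$ is the image of the closed unit ball under $(\tilde x,\tilde z)\mapsto(x+\rho\tilde x,z+\ell\tilde z)$. In these coordinates, write $\tilde u=u/\rho$, $\tilde F=F/\rho$, $\tilde\Lop=\rho^2\Lop$ and $\tilde h=h/\rho^2$. Then $\tilde\Lop\tilde F=0$, and $\tilde u$ is a $(\tilde\delta,\tilde h)$-subsolution for $\tilde\Lop$ with $\tilde\delta/\tilde h^{1/2}=\eps$. The operator $\tilde\Lop$ is uniformly elliptic in $\tilde x$. Its coefficients and their derivatives are bounded on the unit ball, uniformly over cells. For the drift $\rho^2b/\ell$, this follows from Taylor's formula.

We claim that, on the unit ball,
\begin{equation}\label{eq:jet}
|\nabla^j\tilde F|\le C_jK\quad(j\ge1),\qquad\text{where }K=\rho^k+\sum_{1\le|\alpha|\le k}|\partial_{\tilde x}^\alpha\tilde F(0)| .
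\end{equation}
Here $\nabla$ includes the $\tilde z$-direction. By compactness, polynomials of degree at most $k$ satisfy $\|P_1\|\|P_2\|\le C\|P_1P_2\|$ in the coefficient norm. Applied to Taylor polynomials in $\tilde x$, this gives $[f][g]\le C([fg]+\rho^{k+1})$ for $f,g$ bounded in $C^k$. The functions $F_i=\partial_z^iF$ satisfy $bF_{i+1}=-(\Lop_x+i\beta)F_i$. Hence
\[
\ell[F_1]\le C\rho K,\qquad\ell[F_{i+1}]\le C_i([F_i]+\rho^{k+1})\quad(i\ge1),
\]
and so $\ell^i[F_i]\le C_i\rho K$ for $i\geq1$. This bounds all derivatives of $\tilde F$ of orders $1,\dots,k$ at the origin by $CK$. Derivatives of higher order are $O(\rho^k)$ on the whole ball, since $\ell\le C\rho^2$. Taylor's formula now gives \eqref{eq:jet}. Note also that
\begin{equation}\label{eq:K}
K\le C|\nabla_{\tilde x}\tilde F(0)|+C\rho\le C .
\end{equation}

\emph{Step 2: marked cells.} Call a cell \emph{marked} if $\rho\ge\eps^2$, $\tilde h\le\eps^{s/2}$, and there are a smooth function $\psi$ on the unit ball and a number $\Lambda\in[\Lambda_0\eps^\kappa\rho^\kappa,\Lambda_0]$ such that
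\[
\tilde u-\tilde F-\psi\text{ is maximal at }0,\qquad\tilde\Lop\psi\le-\Lambda,\qquad|\nabla^j\psi|\le C_j\Lambda_0\quad(j\ge1).
\]
In particular, $\Lambda\ge\Lambda_0\eps^{3\kappa}\ge\eps$. The constants $C_j$ may increase from one marked cell to the next. This is harmless, because the number of cells we construct will be bounded in terms of $s$.

Let $v(x,z)=-\E(z-G(x))^2$. By Lemma~\ref{lem:smooth}, $v$ is smooth and strictly negative. Also $T_tv=e^{2\beta t}v$. After multiplying $v$ by a constant, we therefore have $\Lop v\le-1$ on the slab. Maximize $u-F-\Lambda_0v$ over the slab. If the maximum is attained with $z\notin\Ret$, where $u=F$, then $u-F\le C\Lambda_0$ and we are done. Otherwise the cell of radius $\rho=\eps^\kappa$ at a maximizer is marked, with $\psi=\Lambda_0v/\rho$ and $\Lambda=\Lambda_0\eps^\kappa$. We show that this is impossible.

\emph{Step 3: properties of a marked cell.} All subsolutions used in this step are bounded by $\eps^{-3}\le\tilde h^{-6/s}$, as Definition~\ref{def:contact} requires.

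(i) \emph{We have $\tilde h\le\eps^s$.} Indeed, Lemma~\ref{lem:contact}(c) for $(\tilde u,\tilde F+\psi)$ gives $\Lambda\le\eps\tilde h^{-1/2}+\eps^2$, so $\tilde h^{1/2}\le2\eps^{s-3\kappa}$.

(ii) \emph{We have $K\ge K_0:=\Lambda_0\eps^{-2\kappa}$.} Otherwise, by \eqref{eq:jet}, Proposition~\ref{prop:max} applies to $(\tilde u/K_0,(\tilde F+\psi)/K_0)$. It gives
\[
\Lambda\le CK_0(\eps/K_0+\tilde h)^{1/80}\le C\Lambda_0\eps^{s/80-2\kappa}\le C\Lambda_0\eps^{10\kappa},
\]
which is false for small $\eps$.

(iii) \emph{Suppose that $\tilde\Lop\psi'\le-\Lambda/2$, that $|\nabla^j\psi'|\le C_j\Lambda_0\eps^{-\kappa(j-1)}$ for $j\ge1$, and that $\tilde u-\tilde F-\psi'$ is maximal at a point $y'$ with $|y'|\le\frac12$. Then $|\nabla_{\tilde x}\tilde F(y')|<\eps^\kappa K$.}

To see this, note that $(\tilde u/K,(\tilde F+\psi')/K)$ is a contact at $y'$, by \eqref{eq:jet} and (ii), and that $|\nabla\psi'|/K\le C\eps^{2\kappa}$. If the conclusion fails, ellipticity gives $|p|\ge c\eps^\kappa\ge\tilde h^{1/4}$ and $\lambda=|p|K/\eps\ge\eps^{-s}$. If $\tilde h\le\eps^{16}$, Lemma~\ref{lem:contact}(a) gives $\Lambda\le C\eps^2$. If $\tilde h>\eps^{16}$, the second part of Lemma~\ref{lem:contact}(c) applies, since $\eps^{-\kappa}\le\tilde h^{-1/8}$, and gives $\Lambda\le C_j\eps^{sj-7}$ for every $j$. Both contradict $\Lambda\ge\eps$.

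(iv) \emph{We have $\rho\ge\eps$.} Indeed, (iii) with $\psi'=\psi$ and \eqref{eq:K} give $K\le C\rho$. Now use (ii).

\emph{Step 4: a smaller marked cell.} Let $f=\tilde F/K$, and define
\[
t_1=\eps^\kappa,\qquad t_{j+1}=t_j^{\kappa/6}\quad(1\le j<k).
\]
These numbers increase with $j$, and each is a positive power of $\eps$. A \emph{configuration of order $j$} consists of a point $y_j$ with $|y_j|\le Ct_k$ and a smooth function $\psi_j$ on the unit ball such that
\begin{itemize}
\item $\tilde u-\tilde F-\psi_j$ is maximal at $y_j$;
\item $\tilde\Lop\psi_j\le-(1-Ct_k)\Lambda$, and $|\nabla^i\psi_j|\le C_i\Lambda_0t_j^{1-i}$ for $i\ge1$;
\item some $\tilde x$-derivative of $f$ of order $j$ has modulus at least $t_j$ at $y_j$.
\end{itemize}
Since $\rho^k\le\eps\le K/2$, the pair $(0,\psi)$ is a configuration of some order $j\in\{1,\dots,k\}$. By (iii), there is no configuration of order $1$.

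Take a configuration of order $j\ge2$ and put $t=t_{j-1}$. Choose an $\tilde x$-derivative $g$ of $f$, of order $j-1$, with $|\nabla_{\tilde x}g(y_j)|\ge t_j$. By \eqref{eq:jet}, $g$ has bounded derivatives. Set
\[
\psi_{j-1}=\psi_j+\Lambda t_j|\cdot-y_j|^2-\Lambda t_j^3\sqrt{g^2+t^2},
\]
and let $y_{j-1}$ maximize $\tilde u-\tilde F-\psi_{j-1}$. Comparison with $y_j$ gives $|y_{j-1}-y_j|\le Ct_j^2$. We have $|\nabla^i\psi_{j-1}|\le C_i\Lambda_0t^{1-i}$. The chain rule and ellipticity give
\begin{equation}\label{eq:ridge}
\tilde\Lop\psi_{j-1}\le\tilde\Lop\psi_j+C\Lambda t_j-c\Lambda t_j^3\,\frac{t^2|\nabla_{\tilde x}g|^2}{(g^2+t^2)^{3/2}} .
\end{equation}
If $|g(y_{j-1})|\ge t$, we have a configuration of order $j-1$, and we repeat. Order $1$ is never reached, so within $k$ repetitions we find $|g(y_{j-1})|<t$.

In that case, $|g|\le Ct$ and $|\nabla_{\tilde x}g|\ge t_j/2$ on the ball of radius $t$ about $y_{j-1}$. Since $t_j^6=t^\kappa$, inequality \eqref{eq:ridge} gives, on this ball,
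\[
\tilde\Lop\psi_{j-1}\le-c\Lambda t_j^5/t\le-\Lambda t^{\kappa-1}.
\]
Consider the cell of radius $\rho'=t\rho$ centered at the point corresponding to $y_{j-1}$. The bounds on $\rho^2b/\ell$ in Step 1 give $\ell'\le Ct^2\ell\le t\ell$, so the new cell lies in this ball. Passing to its coordinates divides functions by $t$ and multiplies the generator by $t^2$. Hence $\psi_{j-1}/t$ has the properties required in Step 2, with $\Lambda'=\Lambda t^\kappa\ge\Lambda_0\eps^\kappa(\rho')^\kappa$. By (i), (iv) and $t\ge\eps^\kappa$, we also have $\rho'\ge\eps^2$ and $\tilde h/t^2\le\eps^{s/2}$. So the new cell is marked.

Each application of Step 4 multiplies the radius by at most $t_k$, a fixed positive power of $\eps$. After a number of applications bounded in terms of $s$, we obtain a marked cell with $\rho<\eps$. This contradicts (iv).
\end{proof}

\section{Limits at and Below the Threshold}

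It remains to say what the scheme computes when $N\sqrt h\to\nu\in[0,\infty)$. Assumption~\ref{a:ell} holds throughout this section. With $a$ as in \eqref{eq:a}, define
\begin{equation}\label{eq:Lnu}
\Lop_\nu\varphi=\Lop\varphi-\tfrac12\big(1-a(\nu|D\varphi|)\big)\langle n,H\varphi\,n\rangle,\qquad n=\frac{D\varphi}{|D\varphi|}.
\end{equation}
This is the DHJB operator with the noise variance in the direction $n$ reduced from $1$ to $a(\nu|D\varphi|)$. It is singular where $\nabla_x\varphi=0$. As in \cite{bg}, we use quartic test functions at such points.

\begin{definition}[Viscosity Solution]\label{def:visc}
A bounded upper semicontinuous function $f$ on $\X\times\R$ is a \emph{subsolution} of $\Lop_\nu f=0$ if the following holds whenever $\varphi$ is smooth and $f-\varphi$ has a local maximum at $y_0=(x_0,z_0)$:
\begin{enumerate}
\item[(V1)] if $\nabla_x\varphi(y_0)\ne0$, then $\Lop_\nu\varphi(y_0)\ge0$;
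\item[(V2)] if $\varphi=k|x-x_0|^4+g(z)$ near $y_0$, with $k\ge0$, then $b(y_0)g'(z_0)\ge0$.
\end{enumerate}
A function $f$ is a \emph{supersolution} if $-f$ is a subsolution. A $W_1$-continuous map $\eta:\X\to\mathscr P(\Ret)$ is a \emph{solution} if its CDF is a subsolution and the left-continuous version of its CDF is a supersolution.
\end{definition}

\begin{lemma}[Comparison]\label{lem:comp}
Let $f_1$ be a subsolution and $f_2$ a supersolution, both with values in $[0,1]$. Suppose that $f_1=0$ for $z<V_{\min}$ and $f_2=1$ for $z>V_{\max}$. Then $f_1(x,z)\le f_2(x,z')$ whenever $z<z'$.
\end{lemma}
\begin{proof}
Suppose that $f_1(\bar x,\bar z)-f_2(\bar x,\bar z+\zeta)=2m>0$ for some $\zeta>0$. Choose a smooth $g$ with $g'>0$, $g<m$, $g(\zeta)=0$ and $g(\zeta/2)\le-1$. Consider
\[
f_1(x,z)-f_2(x',z')+g(z'-z)-k|x-x'|^4 .
\]
Its supremum is at least $2m$. Wherever it is at least $2m$, we have $z\ge V_{\min}$, $z'\le V_{\max}$ and $z'-z>\zeta/2$. So the supremum is attained, and $q=g'(z'-z)\ge c$ at maximizers. As usual, $k|x-x'|^4\to0$ along maximizers as $k\to\infty$ \cite[Section 3]{cil}. We claim that
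\begin{equation}\label{eq:doubling}
\big(b(x',z')-b(x,z)\big)q\le Ck|x-x'|^4 .
\end{equation}
This is a contradiction for large $k$, since $b(x',z')-b(x,z)\ge\beta\zeta/2-C|x-x'|$.

If $x=x'$, then \eqref{eq:doubling} follows by adding the inequalities (V2) for $f_1$ and $-f_2$. Otherwise, let $P=4k|x-x'|^2(x-x')\ne0$. When $\nabla_x\varphi=\pm P$ we can write
\[
\Lop_\nu\varphi=\tfrac12\Tr(\Sigma^\top\nabla_x^2\varphi\,\Sigma)+\langle A,\nabla_x\varphi\rangle+b\,\partial_z\varphi,
\]
where, with $\sigma_j$ the $j$th column of $\sigma$, $n=\sigma^\top P/|\sigma^\top P|$ and $a=a(\nu|\sigma^\top P|)$,
\[
\Sigma=\sigma\big(I-(1-\sqrt a)nn^\top\big),\qquad A=\mu-\tfrac12(1-a)\sum_{i,j}n_in_jD_i\sigma_j .
\]
By ellipticity, $n$ and $\log|\sigma^\top P|$ are Lipschitz in $x$, uniformly in $P$. Hence so are $\Sigma$ and $A$.

The theorem of sums \cite[Theorem 3.2]{cil} gives limiting superjets of $f_1$ at $(x,z)$ and of $-f_2$ at $(x',z')$, with gradients $(P,q)$ and $(-P,-q)$. The $x$-blocks $M_1,M_2$ of their Hessians satisfy
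\[
\langle e,M_1e\rangle+\langle e',M_2e'\rangle\le Ck|x-x'|^2|e-e'|^2\qquad(e,e'\in\R^d).
\]
Add the two inequalities (V1), and apply this bound to the columns of $\Sigma(x)$ and $\Sigma(x')$. Since also $|\langle A(x)-A(x'),P\rangle|\le Ck|x-x'|^4$, we obtain \eqref{eq:doubling}.
\end{proof}

\begin{theorem}[Nonlinear DHJB Limit]\label{thm:limit}
Under Assumption~\ref{a:ell}, for each $\nu\in[0,\infty)$ the equation $\Lop_\nu f=0$ has a unique solution $\eta_\nu$. If $\theta^n$ are $(N_n,h_n)$ quantile fixed points with $h_n\to0$ and $N_n\sqrt{h_n}\to\nu$, then
\[
\sup_xW_1\big(\eta_{\theta^n}(x),\eta_\nu(x)\big)\to0 .
\]
If $r$ is nonconstant, then $\eta_\nu\ne\eta^\pi$.
\end{theorem}
\begin{proof}
Such a sequence exists for every $\nu$. Let $\overline F(y)$ and $\underline F(y)$ be the upper and lower limits of $F_{\theta^n}(y')$ as $n\to\infty$ and $y'\to y$.

Suppose that $\overline F-\varphi$ has a local maximum at $y_0$. Adding $|x-x_0|^4+(z-z_0)^4$ to $\varphi$ makes the maximum strict. Along a subsequence, $F_{\theta^n}^*-\varphi$ then attains its maximum over a fixed neighborhood at points $y_n\to y_0$. In case (V1), Lemma~\ref{lem:contact}(a) applies with $\lambda=N_n\sqrt{h_n}\,|D\varphi(y_n)|\to\nu|D\varphi(y_0)|$, and gives $\Lop_\nu\varphi(y_0)\ge0$.

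In case (V2), $\|H\varphi(y_n)\|\le C|D\varphi(y_n)|^{2/3}\to0$. If $|D\varphi(y_n)|\ge h_n^{1/4}$, we use Lemma~\ref{lem:contact}(a). Otherwise $\|H\varphi(y_n)\|\le Ch_n^{1/6}$, and we use Lemma~\ref{lem:contact}(b). Both give $\Lop\varphi(y_n)\ge-o(1)$, and $\Lop\varphi(y_n)\to b(y_0)g'(z_0)$. So $\overline F$ is a subsolution. The same argument for $(-F_{\theta^n})^*$ shows that $\underline F$ is a supersolution.

Both functions are nondecreasing in $z$. By Lemma~\ref{lem:comp},
\[
\underline F(x,z)\le\overline F(x,z)\le\underline F(x,z')\qquad(z<z').
\]
By semicontinuity, $\overline F(x,\cdot)$ is therefore the CDF of a measure $\eta_\nu(x)$ on $\Ret$, and $\underline F(x,\cdot)$ is its left-continuous version. It follows that $\eta_{\theta^n}(x')\to\eta_\nu(x)$ in $W_1$ as $n\to\infty$ and $x'\to x$. Since $\X$ is compact, $\eta_\nu$ is continuous and the convergence is uniform. Uniqueness follows from Lemma~\ref{lem:comp}, and the last claim from Theorem~\ref{thm:nec}.
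\end{proof}

\begin{theorem}[Collapse to a Mean Curvature Equation]\label{thm:collapse}
Under Assumption~\ref{a:ell}, $\eta_0(x)$ is a point mass at $U(x)$, where $U$ is the unique continuous viscosity solution of
\begin{equation}\label{eq:mc}
\beta U=r+\Lop_xU-\tfrac12\langle n,HU\,n\rangle,\qquad n=DU/|DU| .
\end{equation}
As in Definition~\ref{def:visc}, the equation is tested with functions of nonzero gradient and with the quartics $\pm k|x-x_0|^4$, for which all derivative terms are set to zero.
\end{theorem}
\begin{proof}
Let $\Theta$ be an increasing diffeomorphism of $\R$ fixing $0$ and $1$. Since $a(0)=0$, the chain rule gives $\Lop_0(\Theta\circ\varphi)=\Theta'(\varphi)\Lop_0\varphi$. Also, locally, $\Theta^{-1}(k|x-x_0|^4+g(z))\le k'|x-x_0|^4+\Theta^{-1}(g(z))$ for some $k'$. So $\Theta\circ\overline F$ is a subsolution, and Lemma~\ref{lem:comp} gives $\Theta(\overline F(x,z))\le\underline F(x,z')$ for $z<z'$. Since $\Theta$ is arbitrary, $\overline F(x,z)>0$ implies $\underline F(x,z')=1$. Hence $\eta_0(x)$ is a point mass. Its location $U(x)$ is continuous, and
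\[
\overline F=\one\{z\ge U(x)\},\qquad\underline F=\one\{z>U(x)\}.
\]

If $\psi$ touches $U$ from below at $x_0$, then $\overline F-(z-\psi)$ has a local maximum at $(x_0,U(x_0))$. Conditions (V1) and (V2) are then the supersolution inequalities for \eqref{eq:mc}. Touching from above and using $\underline F$ gives the subsolution inequalities.

For two solutions $U_1,U_2$, maximize $U_1(x)-U_2(x')-k|x-x'|^4$. The proof of \eqref{eq:doubling}, without the $z$-variables, gives
\[
\beta(U_1(x)-U_2(x'))\le r(x)-r(x')+Ck|x-x'|^4
\]
at maximizers. Letting $k\to\infty$ yields $U_1\le U_2$, and uniqueness follows by symmetry.
\end{proof}

For $\sigma=I$, equation \eqref{eq:mc} reads
\[
\beta U=r+\langle\nabla U,\mu\rangle+\tfrac12|\nabla U|\operatorname{div}\frac{\nabla U}{|\nabla U|}.
\]
The Laplacian of the HJB equation has been replaced by the mean curvature operator. In one dimension with constant $\sigma$, the noise disappears entirely. For example, take $\mu=0$ and $r(x)=\cos2\pi x$. For any fixed $N$, all quantiles converge to $r/\beta$ as $h\to0$, whereas the value function is $r/(\beta+2\pi^2\sigma^2)$.

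These results answer the convergence question of \cite{wiltzer,alhosh} for bootstrapped quantile methods. Under Assumptions~\ref{a:smooth}--\ref{a:flat}, accuracy $e$ requires, and is achieved by, $N=h^{-1/2}(1/e)^{1+o(1)}$ quantiles, where \eqref{eq:classical} asks for $N$ of order $1/(he)$. Equivalently, an agent with $N$ quantiles should bootstrap over a horizon much longer than $N^{-2}$, however often it acts. Our analysis concerns exact fixed points for policy evaluation on a periodic state space. It does not cover sampling error, discretization of the state, or the JKO-based algorithm of \cite{wiltzer}.

\end{document}
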